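\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nn}[1]{\Vert #1\Vert^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimality Gap of Split Federated Fine-Tuning:
A Corrected Bound With a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split federated fine-tuning (FedFT), an edge server trains shared low-rank matrices while each scheduled device trains its own task module. The main theorem of Wang, Zhou, Shi, and Letaief (arXiv:2407.02924) bounds the optimality gap of this scheme under arbitrary device scheduling. We set out to simplify its proof, but the theorem is false as stated, so it cannot be proved at full strength. With any positive variance bound, the claimed upper bound on a nonnegative gap eventually becomes negative. With exact gradients and identical local losses, it can fail as soon as one device is unscheduled. We prove a corrected theorem that keeps the arbitrary scheduling policy, allows a wider range of learning rates, and has a better contraction factor. Its additive terms are different, and none of them can be deleted. The proof applies smoothness once, completes one square, and uses no auxiliary lemma. The corrected theorem implies the original statement for exact gradients and full participation. Under explicit further conditions, it also implies the original statement with the sign of the noise term reversed.
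\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{lora} adapts a foundation model by training small matrices attached to frozen weights. Since an edge device may be unable even to store the frozen model, the authors in \cite{src} placed the encoder and its low-rank matrices at a server and left the embedding and task modules on the devices. Only some devices can be served in each round. The scheduling design in \cite{src} is motivated by its Theorem~1, a bound on the optimality gap under the Polyak--\L{}ojasiewicz (PL) condition. The argument given for that bound uses a gradient-splitting lemma, a virtual model, a second-moment computation over random subsets, and separate descent estimates for the two kinds of parameters.

For ordinary gradient methods, much shorter arguments are known. The authors in \cite{kns} presented Polyak's derivation of a linear rate from smoothness and the PL condition, and extended it to stochastic gradients. Gradient errors were treated in \cite{fs}. The authors in \cite{as} separated the error into bias and noise, and their descent argument is the model for ours. Their theorem does not directly yield our bound, because a task module moves along $K$ times its block of the global gradient, where $K$ is the number of devices. This would count as bias even under full participation.

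Meanwhile, objectives with shared and personal parameters were analyzed in \cite{pil,chen}, which are the closest works in terms of the model. They bound gradient norms under uniform sampling, and they weight the personal gradients by the participation rate, as we do. They also allow several local steps, which makes their proofs longer than the present setting requires. For a fully shared model, the authors in \cite{cho} obtained a non-vanishing error term for biased selection, and the authors in \cite{wj} collected the effect of arbitrary participation in one term. More recently, the authors in \cite{xu} proved a stationarity bound for personalized LoRA with arbitrary participation, under boundedness, alignment, and coverage conditions. We know of no earlier correction or alternative proof of \cite[Thm.~1]{src}.

This paper does not prove \cite[Thm.~1]{src} as printed, since that statement is false. It establishes the following instead.
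\begin{itemize}
\item We prove a corrected bound for every scheduling policy (Theorem~\ref{main}). It needs no bound on gradient norms or on device heterogeneity, and no independence between devices. The proof uses none of the four ingredients listed above. The descent technique is standard, and we claim only its adaptation to this problem.
\item We determine when the original bound is valid (Theorem~\ref{range}), and show that each additive term of the corrected bound is needed (Proposition~\ref{need}).
\item We express the corrected bound through the number of scheduled devices, and give conditions under which the original constants are right up to a sign (Lemma~\ref{err} and Corollary~\ref{unif}).
\end{itemize}

Section~\ref{model} fixes the model, and Section~\ref{problem} states the assumptions and the original claim. The results are in Section~\ref{results}, closing remarks in Section~\ref{concl}, and proofs in the Appendix. All references to \cite{src} concern its arXiv text of July 2024.

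\section{System Model}\label{model}
\subsection{Learning Model}
There are $K\ge2$ devices. The trainable parameters are $\bm W=(\bm w^{\rm a},\bm w_1^{\rm t},\ldots,\bm w_K^{\rm t})$, where $\bm w^{\rm a}\in\mathbb R^{\Omega^{\rm a}}$ collects the low-rank matrices and $\bm w_k^{\rm t}\in\mathbb R^{\Omega^{\rm t}}$ is the task module of device $k$. The global loss is
\begin{equation}
F(\bm W)=\frac1K\sum_{k=1}^K f_k(\bm w^{\rm a},\bm w_k^{\rm t}).
\end{equation}
Training starts from a fixed $\bm W(0)$ and uses a learning rate $\eta>0$. Round $t$ has three steps.
\begin{itemize}
\item \textit{Scheduling}: The server picks a nonempty set $\tilde{\mathcal K}(t)$ of $N(t)$ devices. Let $s_k\in\{0,1\}$ indicate whether $k\in\tilde{\mathcal K}(t)$.
\item \textit{Gradient Computation}: For each scheduled device, stochastic gradients $\bm g_k^{\rm a}$ and $\bm g_k^{\rm t}$ of $f_k$ are evaluated at the current parameters.
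\item \textit{Update}: With $\bar{\bm g}=\frac1{N(t)}\sum_k s_k\bm g_k^{\rm a}$,
\begin{equation}\label{update}
\begin{split}
\bm w^{\rm a}(t+1)&=\bm w^{\rm a}(t)-\eta\bar{\bm g},\\
\bm w_k^{\rm t}(t+1)&=\bm w_k^{\rm t}(t)-\eta s_k\bm g_k^{\rm t}.
\end{split}
\end{equation}
\end{itemize}
We omit the round index where it is clear. Let $\bm a_k$ and $\bm b_k$ be the exact gradients of $f_k$ in its first and second arguments at round $t$, and let $\bar{\bm a}=\frac1K\sum_k\bm a_k$. The blocks of $\nabla F(\bm W(t))$ are $\bar{\bm a},\bm b_1/K,\ldots,\bm b_K/K$, so
\begin{equation}\label{grad}
\nn{\nabla F(\bm W(t))}=\nn{\bar{\bm a}}+\frac1{K^2}\sum_k\nn{\bm b_k}.
\end{equation}

\subsection{Scheduling Model}
Channels and bandwidths affect \eqref{update} only through $\tilde{\mathcal K}(t)$. This set may be deterministic or random, and may depend on the channels and on the whole past. Write $\E_t$ for expectation given everything before round $t$, and $\Var_t(\bm x)=\E_t\nn{\bm x-\E_t\bm x}$. Define
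\begin{equation*}
p_k=\E_t s_k,\quad
\tilde{\bm a}=\frac1{N(t)}\sum_k s_k\bm a_k,\quad
\bm m=\E_t\tilde{\bm a}.
\end{equation*}
We call a policy \emph{uniform} if the sizes $N(t)$ are deterministic and, given the past, all sets of size $N(t)$ are equally likely.

\section{Problem Formulation}\label{problem}
\subsection{Assumptions}
We use the five assumptions of \cite{src}.
\begin{assumption}\label{a1}
$F$ has a global minimizer $\bm W^\star$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_k$, which need not be convex, has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}
\begin{assumption}\label{a3}
Given the past and $\tilde{\mathcal K}(t)$, the gradients $\bm g_k^{\rm a}$ and $\bm g_k^{\rm t}$ of a scheduled device have means $\bm a_k$ and $\bm b_k$.
\end{assumption}
\begin{assumption}\label{a4}
Under the same conditioning, each entry of these gradients has variance at most $\phi^2$, where $\phi\ge0$.
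\end{assumption}
\begin{assumption}\label{a5}
For some $\tau\ge0$ and all $\bm W$,
\begin{equation*}
\tfrac12\nn{\nabla F(\bm W)}\ge\tau\big(F(\bm W)-F(\bm W^\star)\big).
\end{equation*}
\end{assumption}
Two points are implicit in \cite{src} and explicit here. The conditioning expresses that devices are scheduled before they draw their mini-batches. The unbiasedness of $\bm g_k^{\rm t}$ is used in \cite[App.~B]{src}, although only that of $\bm g_k^{\rm a}$ is listed there. We exclude the trivial case of constant $F$, and denote the optimality gap by
\begin{equation*}
G(t)=F(\bm W(t))-F(\bm W^\star)\ge0 .
\end{equation*}
Integrating $\nabla f_k$ along a segment turns Assumption~\ref{a2} into
\begin{equation}\label{smooth}
f_k(\bm x+\bm d)\le f_k(\bm x)+\ip{\nabla f_k(\bm x)}{\bm d}+\tfrac L2\nn{\bm d}.
\end{equation}

\subsection{The Original Claim}
Put $\kappa=\eta-L\eta^2$ and $c(t)=\frac{K-N(t)}{N(t)(K-1)}\in[0,1]$. The constants of \cite[Eqs.~(14)--(16)]{src} are
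\begin{gather*}
\varsigma(t)=\frac{\kappa-Lc(t)/2}{K^2},\\
\alpha(t)=\phi^2K^2\varsigma(t)\Omega^{\rm a},\qquad
\beta=-\kappa\phi^2\Omega^{\rm t}.
\end{gather*}
Theorem~1 of \cite{src} asserts that, for any policy, the condition
\begin{equation}\label{cond}
L<\frac{\eta}{\eta^2+1}
\end{equation}
implies the recursion
\begin{equation}\label{claim}
G(t+1)\le(1-2\tau\varsigma(t))G(t)+\beta-\alpha(t)
\end{equation}
and its unrolled form
\begin{equation}\label{claimT}
\begin{split}
G(T+1)\le{}&G(0)\prod_{t=0}^T(1-2\tau\varsigma(t))\\
&+\sum_{t=0}^T(\beta-\alpha(t))\prod_{j=t+1}^T(1-2\tau\varsigma(j)).
\end{split}
\end{equation}
The bracketing in \eqref{claimT} follows the last display of \cite[App.~B]{src}. Condition \eqref{cond} says exactly that $\kappa>L$. It therefore gives
\begin{equation}\label{signs}
L\eta<1,\qquad \frac{L}{2K^2}<\varsigma(t)<\frac{\eta}{K^2}.
\end{equation}
In particular, $\beta-\alpha(t)<0$ whenever $\phi>0$. Taking $\bm W(0)=\bm W^\star$ in \eqref{claim} would then give $G(1)<0$. The problem is thus to find a true bound of the same generality.

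\section{Convergence Results}\label{results}
\subsection{The Corrected Bound}
Define the \emph{scheduling error} of round $t$ by
\begin{equation}\label{eps}
\begin{split}
\varepsilon(t)={}&\underbrace{\nn{\bm m-\bar{\bm a}}}_{\text{Selection bias}}
+\underbrace{L\eta\Var_t(\tilde{\bm a})}_{\text{Selection variance}}\\
&+\underbrace{\frac1{K^2}\sum_k[1-Kp_k]^+\nn{\bm b_k}}_{\text{Neglected task modules}},
\end{split}
\end{equation}
where $[x]^+=\max\{x,0\}$. Define the \emph{noise term} by
\begin{equation*}
\nu=\tfrac12L\eta^2\phi^2(\Omega^{\rm a}+\Omega^{\rm t}).
\end{equation*}

\begin{thm}\label{main}
Let Assumptions~\ref{a1}--\ref{a5} hold and let $L\eta\le1$. Then $\tau\eta\le1$, and every scheduling policy satisfies
\begin{equation}\label{step}
\E_tG(t+1)\le(1-\tau\eta)G(t)+\nu+\frac\eta2\varepsilon(t).
\end{equation}
Consequently, for every $T\ge0$,
\begin{equation}\label{total}
\begin{split}
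\E G(T+1)\le{}&\underbrace{(1-\tau\eta)^{T+1}G(0)}_{\text{Initial gap}}
+\underbrace{\nu\sum_{t=0}^T(1-\tau\eta)^{t}}_{\text{Noise gap}}\\
&+\underbrace{\frac\eta2\sum_{t=0}^T(1-\tau\eta)^{T-t}\,\E\varepsilon(t)}_{\text{Scheduling gap}} .
\end{split}
\end{equation}
\end{thm}
\begin{proof}
Deferred to Appendix A.
\end{proof}

Three features of Theorem~\ref{main} are worth recording.
\begin{itemize}
\item \textbf{Faster decay under a weaker condition}: By \eqref{signs}, the theorem applies whenever \eqref{cond} holds. Its rate $\tau\eta$ is at least $K^2/2$ times the rate $2\tau\varsigma(t)$ in \eqref{claim}.
\item \textbf{Residual gap}: If $\tau>0$ and $\E\varepsilon(t)\le\bar\varepsilon$ for all $t$, then summing the geometric series gives
\begin{equation*}
\limsup_{T\to\infty}\E G(T)\le\frac{L\eta\phi^2(\Omega^{\rm a}+\Omega^{\rm t})+\bar\varepsilon}{2\tau}.
\end{equation*}
\item \textbf{Role of the schedule}: Full participation gives $\varepsilon(t)=0$. The last term of \eqref{eps} already vanishes when each device is scheduled with probability at least $1/K$. When $\tau>0$, errors in later rounds carry more weight, as argued in \cite{src}.
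\end{itemize}

\subsection{Validity of the Original Bound}
\begin{thm}\label{range}
Fix $K\ge2$, deterministic sizes $N(t)$, and $L,\eta$ satisfying \eqref{cond}. Among systems that satisfy Assumptions~\ref{a1}--\ref{a5}, the following hold.
\begin{enumerate}
\item If $\phi=0$ and $N(t)=K$ for all $t$, then \eqref{claim} and \eqref{claimT} are true.
\item If $\phi>0$, then for every system and every policy, \eqref{claimT} fails for all large $T$ and \eqref{claim} fails for some $t$.
\item There is a system with $\phi=0$, $\tau>0$, and identical non-convex local losses in which every schedule with $N(0)<K$ gives $G(1)>G(0)$. Hence \eqref{claim} and \eqref{claimT} fail in the first round.
\end{enumerate}
The failures persist if $G$ is replaced by $\E G$.
\end{thm}
\begin{proof}
Deferred to Appendix B.
\end{proof}

Part 3 shows that the claim cannot be rescued by changing the signs of $\alpha(t)$ and $\beta$, even for uniform scheduling and identical data. Three steps in \cite{src} are at fault. First, step (a) of its Appendix~B inserts the variance bound with a negative coefficient, producing the term $-\eta\phi^2(\Omega^{\rm a}+\Omega^{\rm t})$. Second, that appendix treats the policy as uniform and uses one index both for a fixed device and for a sum over devices, which in effect sets $\bm a_k=\bar{\bm a}$. Third, its Lemma~1 reads $\nn{\bar{\bm a}}\le\frac2K\nn{\bar{\bm a}}$ when all $\bm a_k$ are equal and all $\bm b_k$ vanish, and so fails for $K\ge3$.

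\begin{prop}\label{need}
Inequality \eqref{step} becomes false if $\nu$ is multiplied by a constant smaller than $1$, or if any one of the three terms in \eqref{eps} is deleted.
\end{prop}
\begin{proof}
Deferred to Appendix C.
\end{proof}

\subsection{Dependence on the Number of Scheduled Devices}
The results of this subsection specialize Theorem~\ref{main} and play no part in its proof. Let $H(t)=\frac1K\sum_k\nn{\bm a_k-\bar{\bm a}}$.

\begin{lemma}\label{err}
If $L\eta\le1$, then every policy satisfies
\begin{equation}\label{anypol}
\varepsilon(t)\le\E_t\!\left[\frac{K-N(t)}{N(t)}\right]\!\Big(H(t)+\frac1K\max_k\nn{\bm b_k}\Big).
\end{equation}
A uniform policy satisfies $\varepsilon(t)=L\eta\,c(t)H(t)$.
\end{lemma}
\begin{proof}
Deferred to Appendix D.
\end{proof}

At given parameters, both expressions decrease as $N(t)$ grows. This supports the design principle of \cite{src} that more devices should be scheduled.

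\begin{cor}\label{unif}
Let Assumptions~\ref{a1}--\ref{a5} hold, let $L\eta\le1$, and let the policy be uniform.
\begin{enumerate}
\item Suppose that each $f_k$ is bounded below, and put $\Gamma=F(\bm W^\star)-\frac1K\sum_k\inf f_k$, which is zero for identical losses. Then
\begin{equation*}
\begin{split}
\E_tG(t+1)\le{}&\big(1-\tau\eta+L^2\eta^2c(t)\big)G(t)\\
&+L^2\eta^2c(t)\Gamma+\nu .
\end{split}
\end{equation*}
\item Suppose that \eqref{cond} holds, $\eta^2\le\frac12$, and $H(t)\le\phi^2\Omega^{\rm a}$ for all $t$. Then \eqref{claim} and \eqref{claimT} hold for $\E G$, with $\alpha(t)-\beta$ in place of $\beta-\alpha(t)$.
\end{enumerate}
\end{cor}
\begin{proof}
Deferred to Appendix E.
\end{proof}

For $\eta^2\le\frac12$, part 2 covers the setting in which the argument of \cite{src} tacitly works, namely uniform scheduling with $H(t)=0$.

\subsection{The Scheduling Guarantee}
The other theorem of \cite{src}, its Theorem~2, is unaffected and has a direct proof. It concerns the per-round objective $\mathcal J=N(t)-\lambda D(t)$, where $D(t)\ge0$ is the delay and $\lambda\ge0$ is a weighted queue length. It states that Algorithm~1 of \cite{src} returns a threshold schedule whose value is within $\Delta$ of the maximum, and the proof there takes $\Delta=2K$.

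The algorithm starts from the empty set with value $0$. It adds devices in order of decreasing channel gain for as long as $\mathcal J$ does not fall. Its output is therefore a threshold schedule with $\mathcal J\ge0$. Every feasible choice has $\mathcal J\le K$, so the statement holds with $\Delta=K$.

\section{Conclusion}\label{concl}
The optimality-gap bound claimed in \cite{src} holds for exact gradients with full participation, and fails in general if either condition is dropped. A single descent estimate gives a valid replacement for every scheduling policy, with a better contraction factor and a weaker condition on the learning rate. The replacement contains a nonnegative noise term and a scheduling error, neither of which can be omitted.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Theorem \ref{main}}
In round $t$, the argument of $f_k$ moves by $-\eta(\bar{\bm g},s_k\bm g_k^{\rm t})$. Apply \eqref{smooth} and average over $k$:
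\begin{equation}\label{p1}
\begin{split}
G(t+1)\le{}&G(t)-\eta\ip{\bar{\bm a}}{\bar{\bm g}}+\frac{L\eta^2}2\nn{\bar{\bm g}}\\
&+\frac1K\sum_ks_k\Big(\frac{L\eta^2}2\nn{\bm g_k^{\rm t}}-\eta\ip{\bm b_k}{\bm g_k^{\rm t}}\Big).
\end{split}
\end{equation}
Given the past and the schedule, each scheduled $\bm g_k^{\rm t}$ has mean $\bm b_k$ and total variance at most $\phi^2\Omega^{\rm t}$. Likewise, $\bar{\bm g}$ has mean $\tilde{\bm a}$ and, by convexity of $\nn{\cdot}$, total variance at most $\phi^2\Omega^{\rm a}$. Take $\E_t$ in \eqref{p1}, and use $\E_t\nn{\tilde{\bm a}}=\nn{\bm m}+\Var_t(\tilde{\bm a})$ and $L\eta^2\le\eta$:
\begin{equation}\label{p2}
\begin{split}
\E_tG(t+1)&\le G(t)+\nu+\frac{L\eta^2}2\Var_t(\tilde{\bm a})\\
-\frac\eta2&\Big(2\ip{\bar{\bm a}}{\bm m}-\nn{\bm m}+\frac1K\sum_kp_k\nn{\bm b_k}\Big).
\end{split}
\end{equation}
Now $2\ip{\bar{\bm a}}{\bm m}-\nn{\bm m}=\nn{\bar{\bm a}}-\nn{\bm m-\bar{\bm a}}$ and $Kp_k\ge1-[1-Kp_k]^+$. By \eqref{grad} and \eqref{eps}, inequality \eqref{p2} therefore gives
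\begin{equation*}
\E_tG(t+1)\le G(t)-\frac\eta2\nn{\nabla F(\bm W(t))}+\nu+\frac\eta2\varepsilon(t),
\end{equation*}
and Assumption~\ref{a5} yields \eqref{step}.

Apply \eqref{step} to one round with exact gradients and full participation, started at a point with gap $G>0$. This gives $0\le(1-\tau\eta)G$, so $\tau\eta\le1$. We may thus take expectations in \eqref{step} and iterate, which proves \eqref{total}. \qed

\subsection{Proof of Theorem \ref{range}}
By \eqref{signs} and $\tau\eta\le1$,
\begin{equation}\label{factors}
0\le1-\tau\eta\le1-2\tau\varsigma(t)\le1-\tau L/K^2 .
\end{equation}
In particular, \eqref{claim} for all $t\le T$ implies \eqref{claimT}, whether it is read for $G$ or for $\E G$.

\emph{Part 1.} The iteration is deterministic, and $\nu$, $\varepsilon(t)$, $\alpha(t)$, and $\beta$ all vanish. Hence \eqref{step} and \eqref{factors} give \eqref{claim}.

\emph{Part 2.} Here $\beta-\alpha(t)\le\beta<0$. If $\tau>0$, keeping only the last summand shows that the right side of \eqref{claimT} is at most $(1-\tau L/K^2)^{T+1}G(0)+\beta$. If $\tau=0$, it is at most $G(0)+(T+1)\beta$. In both cases it is negative for large $T$, whereas $G(T+1)\ge0$.

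\emph{Part 3.} Define $q:\mathbb R\to\mathbb R$ by $q(0)=0$ and
\begin{equation*}
q'(z)=\begin{cases}z,&z\le2,\\ 4-z,&2\le z\le3,\\ z-2,&z\ge3.\end{cases}
\end{equation*}
Then $q$ is non-convex, $q'$ is $1$-Lipschitz, and $q(z)=z^2/2$ for $z\le2$. Since $\frac13\le q'(z)/z\le1$ for $z\ne0$, we also have $0\le q(z)\le z^2/2$ and $q'(z)^2\ge\frac29q(z)$.

Take $\Omega^{\rm a}=\Omega^{\rm t}=1$ and $0<\delta\le1$. Give every device the loss
\begin{equation}\label{example}
f_k(w^{\rm a},w_k^{\rm t})=\frac L2q(z_k),\qquad z_k=w^{\rm a}-\delta w_k^{\rm t}.
\end{equation}
This loss is non-convex, and its gradient is Lipschitz with constant $\frac L2(1+\delta^2)\le L$. The minimum of $F$ is $F(\bm0)=0$. Keeping only the task-module blocks of the gradient,
\begin{equation*}
\frac12\nn{\nabla F}\ge\frac{L^2\delta^2}{8K^2}\sum_kq'(z_k)^2\ge\frac{L\delta^2}{18K}F .
\end{equation*}
With exact gradients, Assumptions~\ref{a1}--\ref{a5} thus hold with $\phi=0$ and $\tau=L\delta^2/(18K)>0$.

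Choose $\bm W(0)$ so that $z_1=1-1/K$ and $z_k=-1/K$ for $k\ge2$. These numbers sum to zero, but their average $\tilde z$ over any nonempty proper subset $\tilde{\mathcal K}(0)$ is nonzero. With $\theta=L\eta/2<\frac12$, update \eqref{update} replaces $z_k$ by
\begin{equation*}
z_k^+=(1-s_k\theta\delta^2)z_k-\theta\tilde z\in[-2,2].
\end{equation*}
Therefore, as $\delta\to0$,
\begin{equation}\label{limit}
G(1)-G(0)=\frac L{4K}\sum_k\big((z_k^+)^2-z_k^2\big)\to\frac L4\theta^2\tilde z^2>0 .
\end{equation}
There are finitely many subsets, so one sufficiently small $\delta>0$ gives $G(1)>G(0)$ for all of them. At $t=T=0$, however, \eqref{claim} and \eqref{claimT} require $G(1)\le G(0)$. \qed

\subsection{Proof of Proposition \ref{need}}
All four examples use the losses \eqref{example} at $t=0$, with $L,\eta$ satisfying \eqref{cond}. The last three use exact gradients, so $\nu=0$ in them.

\emph{Noise term.} Take $\delta=1$, $\bm W(0)=\bm0$, $N(0)=K$, and $0<\phi\le1/\eta$. Let $g_k^{\rm a}=a_k+\xi$ and $g_k^{\rm t}=b_k-\xi$, where $\xi=\pm\phi$ with equal probabilities is common to all devices. Then $G(0)=\varepsilon(0)=0$ and $z_k^+=-2\eta\xi$. Hence $G(1)=L\eta^2\phi^2=\nu$, and \eqref{step} is an equality.

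\emph{Selection bias.} In the example leading to \eqref{limit}, schedule a fixed proper subset. The second term of \eqref{eps} is zero and the third is $O(\delta^2)$, while $G(1)-G(0)$ has a positive limit.

\emph{Selection variance.} In the same example, use a uniform policy with $N(0)<K$. Then $m=\bar a$ and $p_k\ge1/K$, so the first and third terms vanish. Yet $G(1)>G(0)$ for small $\delta$.

\emph{Neglected task modules.} Take $K=3$ and $(z_1,z_2,z_3)=(1,-1,0)$, and schedule only device $3$. Then $\tilde a=\bar a=0$, so the first two terms vanish. No parameter moves, and $G(1)=G(0)>(1-\tau\eta)G(0)$. \qed

\subsection{Proof of Lemma \ref{err}}
Put $\bm e_k=\bm a_k-\bar{\bm a}$, so that $\sum_k\bm e_k=\bm0$ and $\sum_k\nn{\bm e_k}=KH$. Since $L\eta\le1$, the first two terms of \eqref{eps} sum to at most $\E_t\nn{\tilde{\bm a}-\bar{\bm a}}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
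\nn{\tilde{\bm a}-\bar{\bm a}}=\Big\Vert\sum_k\Big(\frac{s_k}N-\frac1K\Big)\bm e_k\Big\Vert^2\le\Big(\frac1N-\frac1K\Big)KH .
\end{equation*}
For the third term,
\begin{equation*}
\sum_k[1-Kp_k]^+\le\sum_k(1-p_k)=\E_t[K-N],
\end{equation*}
and $K-N\le K(K-N)/N$. Together these prove \eqref{anypol}.

For a uniform policy, $\bm m=\bar{\bm a}$ and $Kp_k=N\ge1$, so only the second term of \eqref{eps} remains. Since $\sum_{j\ne k}\ip{\bm e_j}{\bm e_k}=-KH$, where the sum is over ordered pairs, we obtain the classical formula for sampling without replacement:
\begin{equation*}
\Var_t(\tilde{\bm a})=\frac{KH}{N^2}\Big(\frac NK-\frac{N(N-1)}{K(K-1)}\Big)=c(t)H .
\end{equation*}
This proves the second assertion. \qed

\subsection{Proof of Corollary \ref{unif}}
By Lemma~\ref{err}, the additive part of \eqref{step} equals $\nu+\frac12L\eta^2c(t)H(t)$.

\emph{Part 1.} We bound gradients by function values, as in \cite{kr}. Taking $\bm d=-\nabla f_k(\bm x)/L$ in \eqref{smooth} gives $\nn{\nabla f_k}\le2L(f_k-\inf f_k)$. Hence
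\begin{equation*}
H(t)\le\frac1K\sum_k\nn{\bm a_k}\le2L\big(G(t)+\Gamma\big),
\end{equation*}
and substitution in \eqref{step} gives the assertion.

\emph{Part 2.} Since $c(t)\le1$ and $H(t)\le\phi^2\Omega^{\rm a}$, the additive part is at most
\begin{equation*}
L\eta^2\phi^2(\Omega^{\rm a}+\Omega^{\rm t})\le\frac L2\phi^2(\Omega^{\rm a}+\Omega^{\rm t})\le\alpha(t)-\beta .
\end{equation*}
The last step uses $K^2\varsigma(t)>L/2$ and $\kappa>L$. Apply \eqref{factors} in \eqref{step}, take expectations, and iterate. \qed

\end{document}
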